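\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}

\title{\LARGE \bf When Adaptive Learning Control of Non-affine Systems Requires a Linear Parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive learning control tracks non-repetitive references when the plant is linear in its unknown parameters. We study how much of this hypothesis is necessary. We consider scalar non-affine plants of any relative degree, with an analytic and identifiable model, under certainty-equivalence control. Two classes of adaptation laws are admitted: continuous recursions of any order, started anywhere in a compact convex state space, and deterministic laws of arbitrary form that are locally robust under periodic excitation. A law must track every bounded sequence of tasks asymptotically, with vanishing parameter increments, when there is no disturbance. Under a rank condition on the parameter sensitivities, which requires at least three parameters, we prove that such a law exists near a nominal parameter if and only if a local change of parameters turns the plant equation into an implicit linear regression. In that case a projected gradient law suffices, without any global Lipschitz condition. For a saturating actuator of unknown slope, we further show that no analytic, identifiable and regular overparameterization restores learning in either class. The proofs use the Brouwer degree and Weyl's theorem on projectively flat connections.
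\end{abstract}

\section{Introduction}

Iterative learning control (ILC), introduced in \cite{Arimoto}, uses the data of earlier operations to improve a system that works repeatedly over a finite interval. When the reference changes between iterations, an input learned for one task is of little use for the next, and the plant itself has to be learned. Adaptive ILC (AILC) does this by updating a parameter estimate along the iteration axis \cite{Tayebi,Chi}.

Gao, Shen and Tayebi \cite{GST} recently extended this approach to non-affine systems of high relative degree. Their scheme consists of a gradient descent parameter adaptation (GDPA) law, a state estimator, and an input defined by an implicit equation. The plant may be nonlinear in the state and in the input, but it must be linear in the unknown parameters. The same restriction underlies most of adaptive control \cite{GS}. It excludes models as simple as a saturating actuator of unknown slope.

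Many works have sought to relax it. Convex and concave parameterizations are treated in \cite{Fradkov,ASL}, and monotone ones in \cite{TPL,LOSC,BS}. Factorizable regressions are identified without overparameterization in \cite{Ortega}, under monotonicity and excitation conditions; see \cite{ZWZ} for a recent stochastic study. Other designs leave certainty equivalence and dominate the uncertainty \cite{LQ}, or store the data and select a model consistent with them \cite{Ho}. All of these give sufficient conditions. In the opposite direction, particular gradient laws are known to stall (see, e.g., \cite{Bor}), and the impossibility theorems in \cite{Guo,Liu} concern the growth of the nonlinearity over an infinite horizon. We know of no result that derives the form of the parameterization from the tracking requirement.

One may therefore ask which parameterizations admit an AILC scheme when the adaptation law can be chosen freely. The setting of \cite{GST} is well suited to this question: resetting and iteration-varying references allow the tasks to place the data anywhere in the state--input space, in any order.

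We answer the question in three steps. First, a continuous or robust law cannot learn two plants that agree on a set of data that is exciting for one of them. Second, the absence of such pairs makes the sets of parameters that explain one sample totally geodesic for a single affine connection. Third, this connection is projectively flat, so that those sets are hyperplanes in suitable coordinates.

The use of a degree as an obstruction goes back, in control, to \cite{Brockett}. The passage from families of hypersurfaces to projective connections is classical in the geometry of paths and webs \cite{Weyl,Douglas,Pirio}. The geometric conclusion can be seen as a real, local analogue of Enriques' criterion for an algebraic system of curves to be linear \cite{Enriques}.

For scalar plants with an analytic, identifiable model and an invertible input map, under certainty-equivalence control, the contributions are as follows.
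\begin{itemize}
\item We give a condition on a set of parameters, called unambiguity, that is necessary for learning by continuous laws. On compact sets it is necessary and sufficient for learning by robust laws (Propositions \ref{p1} and \ref{p2}).
\item Under a rank condition, we prove that local learning by either class is possible exactly when the model is implicitly linear after a change of parameters (Theorem \ref{t1}). Hence, if any such law works near a nominal parameter, a GDPA law works there too.
\item We exhibit three-parameter plants that cannot be learned by either class within any regular enlargement of the model, whatever its finite dimension (Theorem \ref{t2}).
\end{itemize}

Section \ref{s2} states the problem. Section \ref{s3} analyzes its feasibility and gives the AILC design. Section \ref{s4} contains the main theorem, and Section \ref{s5} treats overparameterization. Section \ref{s6} presents examples and Section \ref{s7} concludes.

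\emph{Notations}: $\|\cdot\|$ is the Euclidean norm, $\mathcal B(c,r)$ is the closed ball of center $c$ and radius $r$, and $\perp$ denotes the orthogonal complement. The $j$-th derivative of a map $\gamma$, as a multilinear map, is written $D^j\gamma[\cdot,\dots,\cdot]$. Analytic means real analytic.

\section{Problem Formulation}\label{s2}

Consider the repetitive system of relative degree $\rho\ge1$
\begin{equation}\label{sys}
x_k(t+\rho)=F(z_k(t),\theta(t))+w_k(t),
\end{equation}
where $t\in\{0,\dots,T-\rho\}$ and $k=1,2,\dots$. The state $x_k(t)$, the input $u_k(t)$ and the disturbance $w_k(t)$ are scalars. We write $X_k(t)=(x_k(t+\rho-1),\dots,x_k(t))$ and $z_k(t)=(X_k(t),u_k(t))\in\R^q$, with $q=\rho+1$. The model $F$ is known. The parameter $\theta(t)$ is unknown and lies in an open set $\Theta\subset\R^p$.

The \emph{task} of iteration $k$ consists of the initial values $x_k(0),\dots,x_k(\rho-1)$ and the references $r_k(\rho),\dots,r_k(T)$, all known when the iteration starts. The tracking error is $e_k(t)=x_k(t)-r_k(t)$.

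Let $f(z,\theta)=\partial_\theta F(z,\theta)\in\R^p$ be the sensitivity. For the model of \cite{GST}, it is the regressor. A tuple $(z^1,\dots,z^N)$ is \emph{exciting at} $\theta$ if the vectors $f(z^i,\theta)$ span $\R^p$. A parameter $\theta$ is \emph{regular} if such a tuple exists, that is, if the components of $f(\cdot,\theta)$ are linearly independent.

\begin{assumption}\label{a1}
$F$ is analytic on $\R^q\times\Theta$. For all $X$ and $\theta$, the map $u\mapsto F(X,u,\theta)$ is onto $\R$ and its derivative never vanishes.
\end{assumption}

\begin{assumption}\label{a2}
If $\theta\ne\theta'$, then $F(\cdot,\theta)\not\equiv F(\cdot,\theta')$.
\end{assumption}

\begin{assumption}\label{a3}
The nominal parameter $\theta^\circ\in\Theta$ is regular, and the $p\times(q+1)$ matrix $[f(z,\theta^\circ),\ \partial_zf(z,\theta^\circ)]$ has rank at least three for some $z$.
\end{assumption}

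\begin{remark}
Assumption \ref{a1} makes every task feasible for the known plant. Assumption \ref{a3} says that the direction of the sensitivity ranges over a set of dimension at least two, and it implies $p\ge3$. The regressor of Example 1 in \cite{GST} satisfies it. It is used only in Theorem \ref{t1}.
\end{remark}

We use the certainty-equivalence controller of \cite{GST}. At time $t$, put $x_k^e(s|t)=x_k(s)$ for $s\le\max\{t,\rho-1\}$. Later states are estimated recursively by
\begin{equation}\label{est}
x_k^e(s+\rho|t)=F\big(X_k^e(s|t),u_k(s),\hat\theta_k(s)\big),\quad s\le t,
\end{equation}
where $X_k^e(s|t)=(x_k^e(s+\rho-1|t),\dots,x_k^e(s|t))$. The input $u_k(t)$ is the unique solution of
\begin{equation}\label{ctl}
F\big(X_k^e(t|t),u_k(t),\hat\theta_k(t)\big)=r_k(t+\rho).
\end{equation}
The estimates come from an \emph{adaptation law}, one copy of which is run for each $t$:
\begin{equation}\label{law}
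\begin{aligned}
\xi_{k+1}(t)&=g\big(\xi_k(t),z_k(t),x_k(t+\rho)\big),\\
\hat\theta_k(t)&=\pi(\xi_k(t)),\qquad \xi_1(t)\in\Xi_0 .
\end{aligned}
\end{equation}
Here $\Xi$ is any set, $\emptyset\ne\Xi_0\subset\Xi$, $g:\Xi\times\R^q\times\R\to\Xi$ and $\pi:\Xi\to\Theta$. Since $\xi$ may hold the iteration number and all past samples, \eqref{law} represents any deterministic causal processing of the samples taken at time $t$.

\emph{Objective}: The law \emph{learns} a set $\cN\subset\Theta$ if, for $w_k(t)\equiv0$, all $\theta(t)\in\cN$, all $\xi_1(t)\in\Xi_0$ and every bounded sequence of tasks,
\begin{equation}\label{obj}
e_k(t+\rho)\to0,\qquad \hat\theta_{k+1}(t)-\hat\theta_k(t)\to0
\end{equation}
as $k\to\infty$, for each $t$.

The second limit is a standard property of recursive estimators \cite[Ch.~3]{GS}. Convergence of the estimates is not required. We consider two classes of laws.

\begin{definition}\label{dc}
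A law is \emph{continuous} if $\Xi_0=\Xi$ is a compact convex subset of some $\R^d$ and the maps $g$ and $\pi$ are continuous.
\end{definition}

\begin{definition}\label{dr}
A law is \emph{robust on} $\cN$ if, for every $\theta\in\cN$, every tuple $(z^1,\dots,z^N)$ exciting at $\theta$ and every $\varepsilon>0$, there are $\xi_1\in\Xi_0$ and $\delta>0$ with the following property. If the law starts at $\xi_1$ and receives samples $(z_k,y_k)$ such that
\[
\|z_k-z^i\|\le\delta\ \text{ for } k\equiv i\ (\mathrm{mod}\ N),\qquad |y_k-F(z_k,\theta)|\le\delta,
\]
then $\limsup_k\|\pi(\xi_k)-\theta\|\le\varepsilon$.
\end{definition}

\begin{remark}
The disturbance-free GDPA law of \cite{GST} is continuous, with $\Xi$ its projection ball. So are variants with saturated momentum or filter states, or with a gain matrix projected between two bounds. Definition \ref{dr} restricts neither the memory nor the regularity of the law. It is met as soon as a correctly initialized estimator stays near the true parameter under periodic exciting data and small perturbations. This is the property customarily deduced from exponential stability under persistent excitation \cite{Anderson}. Neither definition involves a Lyapunov function.
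\end{remark}

\section{Learning Feasibility and AILC Design}\label{s3}

\subsection{Learning Feasibility Analysis}

We say that $\theta$ and $\theta'$ \emph{agree at} $z$ if $F(z,\theta)=F(z,\theta')$.

\begin{definition}
A set $\cN\subset\Theta$ is \emph{unambiguous} if no two distinct parameters $\theta,\theta'\in\cN$ agree at all points of a tuple that is exciting at $\theta$.
\end{definition}

\begin{proposition}\label{p1}
Let Assumptions \ref{a1} and \ref{a2} hold. If $\cN$ is learned by a law that is continuous, or robust on $\cN$, then $\cN$ is unambiguous.
\end{proposition}

\emph{Proof:} See Appendix A.

\begin{remark}
The proof shows how learning fails on an ambiguous set. For a robust law, some bounded sequence of tasks gives $\liminf_k|e_k(\rho)|>0$. For a continuous law, some periodic sequence of tasks admits a periodic solution $\xi_k(0)$ that violates \eqref{obj} at $t=0$. If the law keeps its estimate whenever it predicts the sample exactly, as gradient and least-squares laws do, then the tracking error of this solution is not identically zero.
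\end{remark}

For a converse, let $\cN$ be compact and nonempty. Write $(z_j,y_j)=(z_j(t),x_j(t+\rho))$ and $J_k(\phi)=\max_{j\le k}|y_j-F(z_j,\phi)|$. Starting from any $\hat\theta_1\in\cN$, select
\begin{equation}\label{prox}
\hat\theta_{k+1}\in\arg\min_{\phi\in\cN}\Big\{J_k(\phi)+\tfrac1k\|\phi-\hat\theta_k\|\Big\}.
\end{equation}
This is a penalized version of the projection onto consistent models used in \cite{Ho}.

\begin{proposition}\label{p2}
Under Assumption \ref{a1}, the law \eqref{prox} learns $\cN$. If $\cN$ is unambiguous, the law is also robust on $\cN$.
\end{proposition}

\emph{Proof:} See Appendix B.

The first assertion shows that no necessary condition can hold without some restriction on the law, such as Definition \ref{dc} or \ref{dr}.

\subsection{GDPA Scheme for Implicitly Linear Models}

\begin{definition}\label{dl}
The model is \emph{implicitly linear} on a compact set $\cN\subset\Theta$ if there are
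\begin{itemize}
\item an analytic diffeomorphism $h$ from an open neighborhood of $\cN$ onto an open subset of $\R^p$, with $\mathcal C=h(\cN)$ convex, and
\item continuous maps $\psi:\R^{q+1}\to\R^p$ and $\psi_0:\R^{q+1}\to\R$,
\end{itemize}
such that, for all $z$, all $y\in F(z,\cN)$ and all $\theta\in\cN$,
\begin{equation}\label{il}
y=F(z,\theta)\iff h(\theta)^\top\psi(z,y)=\psi_0(z,y).
\end{equation}
\end{definition}

A linear parameterization is the case $h(\theta)=\theta$, $\psi=f(z)$, $\psi_0=y$. In general, the new parameter $\vartheta=h(\theta)$ is estimated by a normalized gradient law with dead zone and projection, as in \cite{GS,GST}. Omitting $t$, and writing $\psi_k=\psi(z_k,y_k)$, we set
\begin{equation}\label{gdpa}
\begin{aligned}
\epsilon_k&=\psi_0(z_k,y_k)-\hat\vartheta_k^\top\psi_k,\\
d_k&=\operatorname{sgn}(\epsilon_k)\max\{|\epsilon_k|-\delta,0\},\\
\hat\vartheta_{k+1}&=\operatorname{Proj}_{\mathcal C}\Big(\hat\vartheta_k+\frac{\eta\,d_k\psi_k}{1+\|\psi_k\|^2}\Big),
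\end{aligned}
\end{equation}
with $\hat\vartheta_1\in\mathcal C$, $\hat\theta_k=h^{-1}(\hat\vartheta_k)$, $0<\eta<2$ and $\delta\ge0$. This law is continuous, with $\Xi=\mathcal C$.

\begin{proposition}\label{p3}
Let Assumption \ref{a1} hold, let the model be implicitly linear on $\cN$, and let $\theta(t)\in\cN$. Apply \eqref{est}, \eqref{ctl} and \eqref{gdpa}.

(1) Bounded tasks and disturbances produce bounded signals.

(2) With $\delta=0$, the law learns $\cN$.

(3) For all $M,\varepsilon>0$ there are $\delta,w_0>0$ such that $\limsup_k|e_k(t+\rho)|\le\varepsilon$ whenever the tasks are bounded by $M$ and $\sup_{k,t}|w_k(t)|\le w_0$.
\end{proposition}

\emph{Proof:} See Appendix C.

No global Lipschitz condition is needed, because over a finite horizon the projection alone keeps the signals bounded.

\section{Necessity of Linear Parameterization}\label{s4}

The main result states that, locally, the design above covers every model that a continuous or robust law can learn.

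\begin{theorem}\label{t1}
Consider system \eqref{sys} under the controller \eqref{est}--\eqref{ctl}, and let Assumptions \ref{a1}--\ref{a3} hold. The following statements are equivalent.

(a) Some neighborhood of $\theta^\circ$ is learned by a continuous law.

(b) Some neighborhood of $\theta^\circ$ is learned by a law that is robust on it.

(c) Some neighborhood of $\theta^\circ$ is unambiguous.

(d) The model is implicitly linear on some compact neighborhood of $\theta^\circ$.

When they hold, the law in (a) can be taken to be \eqref{gdpa} with $\delta=0$, whose order is $p$.
\end{theorem}

\emph{Proof:} See Appendix D.

The neighborhoods in (a) and (b) may be arbitrarily small, and the order of the law arbitrarily large. Thus, when (d) fails, neither a smaller ball of uncertainty nor additional internal states make learning possible within the two classes.

\begin{remark}
The map $\psi$ constructed in the proof satisfies
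\[
\big(F(z,\phi)-y\big)\,\psi(z,y)^\top\big(h(\phi)-h(\theta)\big)\ge0,\quad y=F(z,\theta),
\]
for all $\theta,\phi$ in the neighborhood. This is the monotonicity inequality of Tyukin, Prokhorov and van Leeuwen \cite{TPL}, also used in \cite{BS}, with two differences: the parameters have been changed, and the vector $\psi$ may depend on the measured output. In this form, and in the setting of Theorem \ref{t1}, monotonicity is necessary.
\end{remark}

\section{Overparameterized AILC Design}\label{s5}

The usual remedy for a nonlinear parameterization is to embed it in a larger model. The estimates may then range over the larger model, while only the original plants have to be learned. We show that this remedy can fail in every dimension.

Let $\rho=1$ and $z=(x,u)$, and consider the plants
\begin{equation}\label{act}
F_0(z,\alpha)=\alpha_1x+u+\alpha_2\,\sigma(\alpha_3u),\qquad\alpha\in A,
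\end{equation}
where $A\subset\R\times(0,\infty)^2$ is open and nonempty. The function $\sigma:\R\to\R$ is analytic, satisfies $\sigma(0)=0$, and is \emph{transcendental}: no nonzero polynomial in two variables vanishes on its graph. Examples are $\tanh$, $\arctan$ and $s\mapsto e^s-1$.

\begin{theorem}\label{t2}
Let $F$ be a model with any finite number of parameters that satisfies Assumptions \ref{a1} and \ref{a2}. Suppose that $\cN\subset\Theta$ contains a regular parameter and that
\[
\{F(\cdot,\theta):\theta\in\cN\}=\{F_0(\cdot,\alpha):\alpha\in A\}.
\]
Then no law that is continuous, or robust on $\cN$, learns $\cN$.
\end{theorem}

\emph{Proof:} See Appendix E.

For $\sigma=\tanh$, the theorem applies in particular to $F=F_0$ on $\Theta=\R\times(0,\infty)^2$. That plant is globally Lipschitz in $z$, monotone in each parameter, and has input gain at least one.

\section{Examples}\label{s6}

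In the following examples $\rho=1$, and $y$ denotes the next state.

\subsection{Example 1}

The model $F=u+\theta_1e^{\theta_2x+\theta_3u}$, with $\theta_1,\theta_3>0$, satisfies \eqref{il} with
\[
h=(\ln\theta_1,\theta_2,\theta_3),\quad\psi=(1,x,u),\quad\psi_0=\ln(y-u),
\]
where $y$ is clipped to the interval $F(z,\cN)$. The model defined by $y+\theta_3y^3=\theta_1x+\theta_2(u+u^3)$, with $\theta_2,\theta_3>0$, satisfies it with $h=\theta$, $\psi=(x,u+u^3,-y^3)$ and $\psi_0=y$. Neither model has the form required in \cite{GST}. In both cases, \eqref{gdpa} learns every compact $\cN$ with convex image $h(\cN)$.

\subsection{Example 2}

Let $F=\theta_1+\theta_2x+\theta_3u+\theta_3^2u^3$, with $\theta_3>0$. Its sensitivity $f=(1,x,u+2\theta_3u^3)$ never vanishes. For small $s\ne0$, the parameters $\theta$ and $\theta+(0,-s,s)$ agree on the curve $x=u+(2\theta_3+s)u^3$. At the points of this curve with $u=0,1,2$, the three vectors $f(z,\theta)$ have determinant $-6s$. Hence no open set is unambiguous, and Proposition \ref{p1} rules out both classes of laws. Replacing $\theta_3^2$ by a fourth positive parameter gives a linear model. Here overparameterization is necessary, and it succeeds.

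\subsection{Example 3}

This example shows that the rank condition cannot be dropped from Theorem \ref{t1}. Let $F=u+u^3+\theta_1+\theta_2e^{\theta_3x}$, with $\theta_2,\theta_3>0$. Every parameter is regular, but the rank in Assumption \ref{a3} is two.

An exciting tuple contains three distinct values of $x$. The difference of two distinct plants is a nonzero exponential sum with at most three terms, so it has at most two real zeros. Thus (c) holds, and so does (b) by Proposition \ref{p2}.

Suppose that (d) held. Differentiating $F(z,\cdot)$ twice along the curves that $h$ maps to straight lines would give identity \eqref{geo} of Appendix D, with a bilinear map $\Gamma_\theta$. Put $E=e^{\theta_3x}$ and $v=(-\theta_2xE,0,1)$, which is orthogonal to $f=(1,E,\theta_2xE)$. The left side of \eqref{geo} is then $\theta_2x^2E$. The right side is a combination of the functions $x^iE^j$ with $i\le j$. These cannot be equal, so (d) fails.

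\section{Conclusions}\label{s7}

For analytic, identifiable non-affine models that satisfy the rank condition, continuous or robust certainty-equivalence learning of arbitrary bounded tasks is possible near a nominal parameter exactly when the model is implicitly linear. Within these classes, the GDPA law, written in suitable parameters, has the largest possible local scope.

Several questions are left open: a characterization that is global in the parameter, multivariable plants, a description of the models learned by continuous laws when the rank condition fails, and enlargements of \eqref{act} that are singular at every true parameter.

\section*{Appendix}

\subsection{Proof of Proposition \ref{p1}}

We first note that the tasks can prescribe the data. At $t=0$ no state has to be estimated. Given $z=(X,u)$, choose the initial values $X$, the reference $r_k(\rho)=F(z,\hat\theta_k(0))$, and zero for the other references. By \eqref{ctl} and Assumption \ref{a1},
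\begin{equation}\label{force}
z_k(0)=z,\qquad e_k(\rho)=F(z,\theta(0))-F(z,\hat\theta_k(0)).
\end{equation}
Since the closed loop is deterministic, tasks chosen in this way form a fixed sequence.

The next lemma is a variant of a genericity result of Sontag \cite{Sontag}.

\begin{lemma}\label{l1}
Fix $\theta\in\Theta$. For almost every $(\zeta^1,\dots,\zeta^{p+1})\in(\R^q)^{p+1}$, no $\phi\in\Theta\setminus\{\theta\}$ agrees with $\theta$ at all the points $\zeta^i$.
\end{lemma}

\emph{Proof of Lemma \ref{l1}:} Let $H(\zeta,\phi)=F(\zeta,\phi)-F(\zeta,\theta)$. For $\phi\ne\theta$, the analytic function $H(\cdot,\phi)$ is not identically zero, so each of its zeros has finite order. If it vanishes at $\zeta^i$, there is therefore a multi-index $m_i$ with
\[
\partial_\zeta^{m_i}H(\zeta^i,\phi)=0,\qquad\nabla_\zeta\partial_\zeta^{m_i}H(\zeta^i,\phi)\ne0 .
\]
For fixed $m_1,\dots,m_{p+1}$, these conditions define a submanifold of codimension $p+1$ in $\Theta\times(\R^q)^{p+1}$. Its dimension is $(p+1)q-1$, so its projection to $(\R^q)^{p+1}$ has measure zero. There are countably many choices of the multi-indices. \hfill$\blacksquare$

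Suppose now that distinct $\theta,\theta'\in\cN$ agree on a tuple $(z^1,\dots,z^N)$ that is exciting at $\theta$.

\emph{Case of a continuous law:} For $\phi\in\{\theta,\theta'\}$ and $\zeta=(\zeta^1,\dots,\zeta^{p+1})$, let $P_{\phi,\zeta}:\Xi\to\Xi$ be the composition of the updates $g(\cdot,z,F(z,\phi))$ for
\[
z=z^1,\dots,z^N,\zeta^1,\dots,\zeta^{p+1}.
\]
Let $\xi$ be a fixed point of $P_{\phi,\zeta}$. Take $\theta(t)\equiv\phi$ and $\xi_1(0)=\xi$, and prescribe these points cyclically by \eqref{force}. Then $\xi_k(0)$, the tasks and $e_k(\rho)$ are periodic. By \eqref{obj}, $\hat\theta_k(0)$ is constant and $e_k(\rho)\equiv0$. Hence
\begin{equation}\label{fix}
\pi(\xi)\ \text{agrees with $\phi$ at every $z^i$ and every $\zeta^i$.}
\end{equation}

For $\zeta_0=(z^1,\dots,z^1)$, the two plants produce the same samples, so $P_{\theta,\zeta_0}=P_{\theta',\zeta_0}=:P$. The map $\phi\mapsto(F(z^i,\phi))_{i\le N}$ is an immersion at $\theta$, and is thus injective near $\theta$. By \eqref{fix}, there is $\varepsilon\in(0,\|\theta-\theta'\|)$ such that no fixed point of $P$ satisfies $\|\pi(\xi)-\theta\|=\varepsilon$.

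Extend $\pi$ and all the maps $P_{\phi,\zeta}$ to $\R^d$ by composing them with $\operatorname{Proj}_\Xi$. This creates no new fixed points. Let $O$ be an open ball containing $\Xi$, and set
\begin{align*}
O_1&=\{\xi\in O:\|\pi(\xi)-\theta\|<\varepsilon\},\\
O_2&=\{\xi\in O:\|\pi(\xi)-\theta\|>\varepsilon\}.
\end{align*}
We use the standard properties of the Brouwer degree \cite[Ch.~1]{Deimling}. Since $P$ maps $\overline O$ into $O$, homotopy invariance gives $\deg(I-P,O,0)=1$. By additivity,
\begin{equation}\label{deg}
\deg(I-P,O_1,0)+\deg(I-P,O_2,0)=1 .
\end{equation}

As $\zeta\to\zeta_0$, both $P_{\theta,\zeta}$ and $P_{\theta',\zeta}$ converge uniformly to $P$. For $\zeta$ close to $\zeta_0$, either map can therefore replace $P$ in either degree. Choose such a $\zeta$ for which Lemma \ref{l1} holds for both $\theta$ and $\theta'$. By \eqref{fix}, every fixed point of $P_{\theta',\zeta}$ has $\pi(\xi)=\theta'$ and lies outside $O_1$, so the first degree is zero. Every fixed point of $P_{\theta,\zeta}$ has $\pi(\xi)=\theta$ and lies outside $O_2$, so the second degree is zero. This contradicts \eqref{deg}.

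\emph{Case of a robust law:} Choose $\varepsilon>0$ with $\mathcal B(\theta,2\varepsilon)\subset\Theta\setminus\{\theta'\}$, and take $\xi_1$ and $\delta$ from Definition \ref{dr}. Let $Z_i$ be a closed ball about $z^i$, of positive radius at most $\delta$, on which $|F(z,\theta')-F(z,\theta)|\le\delta$. By analyticity, Assumption \ref{a2} and compactness,
\[
c_0=\min_{i\le N}\ \min_{\phi\in\mathcal B(\theta,2\varepsilon)}\ \max_{z\in Z_i}|F(z,\theta')-F(z,\phi)|>0 .
\]
Take $\theta(t)\equiv\theta'$ and $\xi_1(0)=\xi_1$. At each iteration $k\equiv i\ (\mathrm{mod}\ N)$, prescribe a point of $Z_i$ that maximizes $|F(z,\theta')-F(z,\hat\theta_k(0))|$. The samples satisfy the conditions of Definition \ref{dr} for the parameter $\theta$. Hence $\hat\theta_k(0)\in\mathcal B(\theta,2\varepsilon)$ for all large $k$. The tasks are thus bounded, and \eqref{force} gives $|e_k(\rho)|\ge c_0$ for all large $k$. This contradicts \eqref{obj}. \hfill$\blacksquare$

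\subsection{Proof of Proposition \ref{p2}}

One iteration is determined by its task, parameters, estimates and disturbances. Let $\mathcal K$ be the compact set of such data in which the parameters and estimates lie in $\cN$, and the task and disturbances are bounded by a given $M>0$. Call a point of $\mathcal K$ \emph{exact} if $w(t)=0$ and $F(z(t),\hat\theta(t))=x(t+\rho)$ for all $t$.

\begin{lemma}\label{l2}
All signals of an iteration are continuous, hence bounded, functions on $\mathcal K$. Let $G\ge0$ be continuous on $\mathcal K$ and vanish only at exact points. Then, for every $\varepsilon>0$, there is $\delta_0>0$ such that $G\le\delta_0$ implies $\max_t|e(t+\rho)|\le\varepsilon$.
\end{lemma}

\emph{Proof of Lemma \ref{l2}:} By Assumption \ref{a1} and the implicit function theorem, the solution of \eqref{ctl} depends continuously on its data. Each signal is thus a finite composition of continuous maps. At an exact point, induction on $s$ in \eqref{est} gives $x^e(s|t)=x(s)$ for all $s\le t+\rho$. Then \eqref{ctl} gives $e(t+\rho)=0$. Consequently, $G$ is bounded away from zero on the compact set where $\max_t|e(t+\rho)|\ge\varepsilon$. \hfill$\blacksquare$

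Let $\Delta$ be the diameter of $\cN$. By \eqref{prox},
\begin{equation}\label{jk}
J_k(\hat\theta_{k+1})\le J_k(\phi)+\Delta/k\quad\text{for all }\phi\in\cN .
\end{equation}
Without disturbances, the compact set $C=\{\phi\in\cN:J_k(\phi)=0\text{ for all }k\}$ contains the true parameter. By \eqref{jk}, it contains every limit point of the estimates, so $\operatorname{dist}(\hat\theta_k,C)\to0$. Let $\phi_k\in C$ be nearest to $\hat\theta_k$. Comparing with $\phi_k$ in \eqref{prox} gives $\|\hat\theta_{k+1}-\hat\theta_k\|\le\|\phi_k-\hat\theta_k\|\to0$. Since $z_k$ is bounded,
\[
y_k-F(z_k,\hat\theta_k)=F(z_k,\phi_k)-F(z_k,\hat\theta_k)\to0 .
\]
Apply Lemma \ref{l2}, with $G$ the largest modulus of the disturbances and prediction errors. This gives \eqref{obj}.

Now consider samples as in Definition \ref{dr}, so that $J_k(\theta)\le\delta$. By \eqref{jk}, every limit point $\phi$ of the estimates satisfies $|F(z_i,\phi)-F(z_i,\theta)|\le2\delta$ for $i\le N$, where $\|z_i-z^i\|\le\delta$. Suppose that $\|\phi-\theta\|\ge\varepsilon$ could occur for arbitrarily small $\delta$. By compactness, some parameter in $\cN\setminus\{\theta\}$ would agree with $\theta$ at all the $z^i$. This is impossible if $\cN$ is unambiguous. \hfill$\blacksquare$

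\subsection{Proof of Proposition \ref{p3}}

Claim (1) follows from Lemma \ref{l2}. Fix $t$, and put $\tilde\vartheta_k=\hat\vartheta_k-h(\theta(t))$ and $\mu_k=\psi_0(z_k,y_k)-h(\theta(t))^\top\psi_k$. Then $\tilde\vartheta_k^\top\psi_k=\mu_k-\epsilon_k$.

Suppose that $|\mu_k|\le\delta$ for all $k$, so that $d_k(\epsilon_k-\mu_k)\ge d_k^2$. Projection does not increase the distance to $h(\theta(t))\in\mathcal C$, hence
\[
\|\tilde\vartheta_{k+1}\|^2\le\|\tilde\vartheta_k\|^2-\eta(2-\eta)\frac{d_k^2}{1+\|\psi_k\|^2}.
\]
Since $\psi_k$ is bounded, $d_k\to0$. Thus $\limsup_k|\epsilon_k|\le\delta$. Moreover $\hat\theta_{k+1}-\hat\theta_k\to0$, because $h^{-1}$ is uniformly continuous on $\mathcal C$.

By \eqref{il}, the function $G=\max_t\max\{|w(t)|,|\epsilon(t)|\}$ vanishes only at exact points. Without disturbances, \eqref{il} also gives $\mu_k=0$, and Lemma \ref{l2} yields (2).

For (3), take $\delta_0$ from Lemma \ref{l2} and put $\delta=\delta_0/2$. The residuals $\mu$ are continuous on $\mathcal K$ and vanish with the disturbances. Hence there is $w_0\in(0,\min\{\delta_0,M\}]$ such that disturbances bounded by $w_0$ give $|\mu_k|\le\delta$. Then $G\le\delta_0$ for all large $k$. \hfill$\blacksquare$

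\subsection{Proof of Theorem \ref{t1}}

By Proposition \ref{p1}, each of (a) and (b) implies (c). By Proposition \ref{p2}, applied to a compact neighborhood, (c) implies (b). By Proposition \ref{p3}, (d) implies (a). It remains to prove that (c) implies (d). We use two facts.

\emph{Fact 1:} Let $m\ge2$, and let $S:\R^m\to\R^m$ be a polynomial map with $S(a)\in\R a$ on a nonempty open set. Then $S(a)=B(a)a$ for a polynomial $B$. Indeed, $S_ia_j=S_ja_i$ holds identically, so $a_1$ divides $S_1$ and one can take $B=S_1/a_1$.

\emph{Fact 2} (Weyl \cite{Weyl}; see \cite[Ch.~III]{Eisenhart}): A torsion-free connection in dimension $p\ge3$, with curvature $R$, has a projective curvature tensor $W$ with the following properties. The vector $W(a,b)c-R(a,b)c$ lies in $\operatorname{span}\{a,b,c\}$. The tensor $W$ is skew in $a,b$, its cyclic sum over $a,b,c$ is zero, and all its traces vanish. If $W\equiv0$, every point has a chart in which the geodesics, as unparameterized curves, are straight lines. The chart is obtained by solving completely integrable differential systems, and is analytic when the connection is.

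We work in an open unambiguous neighborhood of $\theta^\circ$ on which every parameter is regular, and we shrink it when needed. Let $Q(z,\theta)=\partial_\theta^2F(z,\theta)$.

\emph{Step 1: A consequence of unambiguity.} Let $f(z^1,\theta),\dots,f(z^{p-1},\theta)$ be a basis of $v^\perp$, where $v\ne0$. Near $\theta$, the parameters that agree with $\theta$ at these points form an analytic curve $\kappa(s)$, with $\kappa(0)=\theta$ and $\kappa'(0)=v$. We claim that, for every $z$,
\begin{equation}\label{turn}
s\mapsto F(z,\kappa(s))\ \text{is constant or injective near }0 .
\end{equation}
If this analytic function is not constant, its derivative is nonzero for small $s\ne0$. For such $s$, the vectors $f(z^i,\kappa(s))$ span $\kappa'(s)^\perp$, and $f(z,\kappa(s))$ lies outside that hyperplane. So $(z^1,\dots,z^{p-1},z)$ is exciting at $\kappa(s)$. By unambiguity, no other point of the curve gives the same value of $F(z,\cdot)$. This proves \eqref{turn}.

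If $f(z,\theta)^\top v=0$, the function in \eqref{turn} has zero derivative at $0$. Its second derivative must then vanish too. Therefore $\gamma=-\kappa''(0)$ satisfies
\begin{equation}\label{second}
v^\top Q(z,\theta)v=f(z,\theta)^\top\gamma\quad\text{whenever } f(z,\theta)^\top v=0 .
\end{equation}
The equations \eqref{second} at $z^1,\dots,z^{p-1}$ determine $\gamma$ up to a multiple of $v$, and adding such a multiple preserves \eqref{second}.

\emph{Step 2: Choice of operating points.} Write $f_i=f(z^i,\theta^\circ)$ and $A_i=\partial_zf(z^i,\theta^\circ)$. We choose $z^1,\dots,z^{p-1}$ so that
\begin{itemize}
\item $f_1,\dots,f_{p-1}$ are linearly independent;
\item $[f_1,\dots,f_{p-2},A_i]$ has rank $p$, for each $i\le p-2$;
\item $[f_1,\dots,f_{p-1},A_{p-1}]$ has rank $p$.
\end{itemize}
Each requirement can be met separately. For the second, with $i$ fixed, Assumption \ref{a3} gives $z^i$ with $\operatorname{rank}[f_i,A_i]\ge3$. By regularity, the other $p-3$ vectors can then be chosen to raise the rank to $p$. The first and third are obtained in the same way. Each requirement thus holds outside the zero set of a nonzero analytic function on $(\R^q)^{p-1}$, so all can be met at once.

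After an orthogonal change of parameters, $v^\circ=(0,\dots,0,1)$ is orthogonal to $f_1,\dots,f_{p-1}$. Choose $a^\circ\ne0$ orthogonal to $f_1,\dots,f_{p-2}$ and to $v^\circ$. By the second requirement, $z\mapsto(f^\top v^\circ,f^\top a^\circ)$ is a submersion at $z^i$ for $i\le p-2$. By the third, $z\mapsto f^\top v^\circ$ is a submersion at $z^{p-1}$. The implicit function theorem gives the following, for all $(\theta,v,a)$ near $(\theta^\circ,v^\circ,a^\circ)$.

(P1) There are $p-1$ points, depending analytically on $(\theta,v)$, whose sensitivities at $\theta$ form a basis of $v^\perp$.

(P2) There are $p-2$ points whose sensitivities at $\theta$ form a basis of $\{v,a\}^\perp$.

\emph{Step 3: The vector $\gamma$ can be taken quadratic in $v$.} Identify $\R^{p-1}$ with $\R^{p-1}\times\{0\}$, and let $v=(\nu,1)$ with $\nu$ in a small ball about $0$. By Step 1 and (P1), there is a unique $\gamma=\gamma_\theta(\nu)\in\R^{p-1}$ satisfying \eqref{second}, and it is analytic in $(\theta,\nu)$. Fix $\theta$.

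Let $a\in\R^{p-1}$ be near $a^\circ$, and let $z$ be one of the points in (P2). Then $f(z,\theta)$ is orthogonal to $v+sa$ for all $s$. By \eqref{second}, $f(z,\theta)^\top\gamma(\nu+sa)$ is a polynomial of degree at most two in $s$, for small $s$. Hence $D^3\gamma(\nu)[a,a,a]$ is orthogonal to $\{v,a\}^\perp$. Its last component is zero, so it lies in $\R a$. Since $p-1\ge2$, Fact 1 gives
\begin{equation}\label{third}
D^3\gamma(\nu)[a,a,a]=B_\nu(a)\,a\quad\text{for all }a\in\R^{p-1},
\end{equation}
where $B_\nu$ is a quadratic form.

Differentiating \eqref{third} in $\nu$ shows that $D^4\gamma(\nu)[a,a,a,b]\in\R a$ for every $b$. In particular, $D^4\gamma(\nu)[a,a,a,a]=C(a)a$ for a cubic form $C$. Differentiating this identity in $a$, in the direction $b$, gives
\[
4D^4\gamma(\nu)[a,a,a,b]=C(a)\,b+DC(a)[b]\,a .
\]
Taking $b\notin\R a$ yields $C(a)=0$. Thus $D^4\gamma\equiv0$, and
\[
\gamma(\nu)=\gamma_2(\nu)+\beta(\nu)\nu,
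\]
where $\gamma_2$ is a polynomial map of degree at most two and $\beta=B_0/6$.

Subtracting $\beta(\nu)v$ leaves the vector $(\gamma_2(\nu),-\beta(\nu))\in\R^p$, which has degree at most two in $\nu$. By homogenization, it equals $\Gamma_\theta(v,v)$ for a symmetric bilinear map $\Gamma_\theta:\R^p\times\R^p\to\R^p$. The coefficients of $\Gamma_\theta$ are linear in the Taylor coefficients of $\gamma_\theta$ at $0$, so they are analytic in $\theta$. We have obtained
\begin{equation}\label{geo}
v^\top Q(z,\theta)v=f(z,\theta)^\top\Gamma_\theta(v,v),\quad v\in f(z,\theta)^\perp,
\end{equation}
for all $v$ near $v^\circ$.

For $(z,\theta)$ near $(z^1,\theta^\circ)$, these vectors $v$ form a nonempty open subset of $f(z,\theta)^\perp$. Both sides of \eqref{geo} are quadratic in $v$, so it holds on the whole hyperplane. Now substitute $v=\|f\|^2b-(f^\top b)f$, with $b\in\R^p$ fixed. Both sides become analytic functions of $z\in\R^q$ that coincide near $z^1$, and hence everywhere. Therefore \eqref{geo} holds for all $\theta$ near $\theta^\circ$, all $z$ with $f(z,\theta)\ne0$, and all $v\in f(z,\theta)^\perp$.

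\emph{Step 4: Flatness.} Define the analytic torsion-free connection $\nabla_ab=\partial_ab+\Gamma_\theta(a,b)$. Fix $z$, and let the vector fields $a,b$ be orthogonal to $f(z,\cdot)$ on an open set where $f(z,\cdot)\ne0$. Differentiating $f^\top b=0$ and polarizing \eqref{geo}, we get
\[
f^\top\nabla_ab=-a^\top Qb+f^\top\Gamma_\theta(a,b)=0 .
\]
So the level hypersurfaces of $F(z,\cdot)$ are totally geodesic where $f\ne0$, and $R(a,b)c$ is tangent to them whenever $a,b,c$ are.

By (P2), $R(a,v)v\in\operatorname{span}\{a,v\}$ for all $(v,a)$ near $(v^\circ,a^\circ)$. The polynomial identity $R(a,v)v\wedge a\wedge v=0$ then holds for all $a,v$. By Fact 2, $W(a,v)v\in\operatorname{span}\{a,v\}$ for all $a,v$.

For $v\ne0$, the linear map $a\mapsto W(a,v)v$ annihilates $v$. It induces a map on $\R^p/\R v$ for which every nonzero vector is an eigenvector, that is, a scalar. This scalar is zero because the trace is zero. Hence $W(a,v)v\in\R v$. By Fact 1, $W(a,v)v=\ell_a(v)v$ for a linear form $\ell_a$. Polarization gives
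\[
W(a,b)c+W(a,c)b=\ell_a(b)c+\ell_a(c)b .
\]
Taking the trace in $c$ yields $0=(p+1)\ell_a(b)$. Thus $W$ is skew in its last two arguments as well as in its first two. Its cyclic sum then equals $3W$, so $W=0$.

By Fact 2, there is an analytic chart $h$ that straightens the geodesics. We take its image to be an open ball $\cO$ centered at $h(\theta^\circ)$, and put $\Phi(z,\vartheta)=F(z,h^{-1}(\vartheta))$.

\emph{Step 5: Each level set is one hyperplane section.} Fix $z$ such that $\varphi=\Phi(z,\cdot)$ is not constant. Call $H$ a \emph{level hyperplane} if it meets $\cO$ and $\varphi$ is constant on $H\cap\cO$.

At a noncritical point of $\varphi$, every line tangent to the level set is a geodesic, so it stays in the level set locally. By analyticity, it stays there throughout $\cO$. The tangent hyperplane is therefore a level hyperplane. Noncritical points are dense, so by passing to a limit we find a level hyperplane through every point of $\cO$.

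Suppose that the restriction of $\varphi$ to some line is nonconstant and has a local extremum at $\vartheta$. The extremum is strict by analyticity. Let $H$ be a level hyperplane through $\vartheta$; it does not contain the line. There are points $\vartheta_j^+,\vartheta_j^-\to\vartheta$ on the line, on opposite sides of $H$, with a common value $y_j\ne\varphi(\vartheta)$. Let $H_j^\pm$ be level hyperplanes through these points. They do not meet $H\cap\cO$. Hence they converge to $H$, and the sections $H_j^+\cap\cO$ and $H_j^-\cap\cO$ lie on opposite sides of $H$.

By regularity, some $p-1$ sensitivities at $\vartheta$ complete a normal of $H$ to a basis. The corresponding curve $\kappa$ of Step 1, viewed in the chart, is transversal to $H$ at $\vartheta$. For large $j$, it therefore meets $H_j^+$ and $H_j^-$ at two distinct points arbitrarily near $\vartheta$. At both points $\varphi=y_j\ne\varphi(\vartheta)$, which contradicts \eqref{turn}.

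So $\varphi$ is constant or strictly monotone on every segment in $\cO$. Each nonempty level set is then convex, has empty interior, and contains a hyperplane section. It must equal that section. Moreover, $\varphi-y$ has opposite signs on the two sides of the level set $\{\varphi=y\}$.

\emph{Step 6: The regression.} Let $\mathcal C\subset\cO$ be a smaller concentric closed ball, and put
\[
\cN=h^{-1}(\mathcal C),\qquad\omega(z)=\max_{\mathcal C}\Phi(z,\cdot)-\min_{\mathcal C}\Phi(z,\cdot).
\]
Let $y\in F(z,\cN)$. If $\omega(z)>0$, Step 5 gives a unique unit vector $n$ and a unique scalar $n_0$ such that
\[
(\Phi(z,\vartheta)-y)(n^\top\vartheta-n_0)\ge0\quad\text{for all }\vartheta\in\cO .
\]
The level set is $\{\vartheta\in\cO:n^\top\vartheta=n_0\}$. The pair $(n,n_0)$ is bounded, and its defining inequality is preserved under limits. By uniqueness, it depends continuously on $(z,y)$.

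Set $(\psi,\psi_0)=\omega(z)(n,n_0)$ if $\omega(z)>0$, and $(\psi,\psi_0)=0$ otherwise. These maps are continuous and satisfy \eqref{il}. They extend continuously to $\R^{q+1}$ by clipping $y$ to the interval $F(z,\cN)$. This proves (d). \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

By Proposition \ref{p1}, it suffices to show that $\cN$ is not unambiguous. Suppose that it is. Let $\theta\in\cN$ be regular, and let $\alpha^\circ\in A$ represent the same plant. Denote the components of $f(\cdot,\theta)$ by $f_1,\dots,f_p$.

For $\alpha\in A$ with $\alpha_1\ne\alpha_1^\circ$, the plants $F_0(\cdot,\alpha)$ and $F_0(\cdot,\alpha^\circ)$ are distinct and agree on the curve
\[
x=\chi(u)=a\,\sigma(\alpha_3^\circ u)+b\,\sigma(cu),
\]
where
\[
a=\frac{\alpha_2^\circ}{\alpha_1-\alpha_1^\circ},\qquad b=\frac{-\alpha_2}{\alpha_1-\alpha_1^\circ},\qquad c=\alpha_3 .
\]
As $\alpha$ varies, $(a,b,c)$ covers an open subset of $\R^3$. By unambiguity, no tuple on such a curve is exciting at $\theta$. The $p$ functions $u\mapsto f_j(\chi(u),u)$ are therefore linearly dependent.

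Since $\chi(0)=0$, the Taylor coefficients of these functions at $u=0$ are polynomials in $(a,b,c)$. Arrange them in a matrix with $p$ columns and countably many rows. All its $p\times p$ minors vanish on an open set, hence identically. The columns are thus dependent over the field $\R(a,b,c)$. Clearing denominators and using analyticity in $u$, we obtain polynomials $\lambda_j$, not all zero, such that
\begin{equation}\label{dep}
\sum_{j=1}^p\lambda_j(a,b,c)\,f_j(\chi(u),u)=0\quad\text{for all }a,b,c,u\in\R .
\end{equation}

Fix $(x,u)$ with $s_0=\sigma(\alpha_3^\circ u)\ne0$; in particular $u\ne0$. Consider the polynomial $\Lambda(a,b,c)=\sum_j\lambda_j(a,b,c)f_j(x,u)$. By \eqref{dep},
\[
\Lambda\big((x-b\,\sigma(cu))/s_0,\ b,\ c\big)=0\quad\text{for all }b,c .
\]
For fixed $b\ne0$, the polynomial $(c,s)\mapsto\Lambda((x-bs)/s_0,b,c)$ vanishes on the graph $s=\sigma(cu)$. Since $\sigma$ is transcendental, it vanishes identically. Hence $\Lambda\equiv0$.

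The points $(x,u)$ with $s_0\ne0$ are dense. Therefore $\sum_j\lambda_j(a,b,c)f_j\equiv0$ for every $(a,b,c)$. Choosing $(a,b,c)$ at which some $\lambda_j$ is nonzero contradicts the regularity of $\theta$. \hfill$\blacksquare$

\end{document}
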